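\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cpsi}{\check{\psi}}
\newcommand{\cSig}{\check{\Sigma}}
\newcommand{\uSig}{\underline{\Sigma}}
\newcommand{\ur}{\underline{r}}

\title{Suboptimal Model Predictive Control with a Computation Governor:\\
A Short Proof of the Reference Step Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the theorem of van Leeuwen and Kolmanovsky that a
computation governor for suboptimal linear-quadratic Model Predictive Control
(MPC) can move its reference by a fixed small amount after holding it long
enough. A short, self-contained proof is given. One induction with a
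nonnegative $2\times2$ matrix yields recursive feasibility and convergence
while the reference is held, and the conditions for a step reduce to one scalar
inequality. The proof needs fewer assumptions than the original and determines
the step lengths for which the conclusion holds. Finite-time convergence of the
reference follows, and an example illustrates the bound on the step.
\end{abstract}

\noindent\textbf{Keywords:} Model Predictive Control, Computation Governor,
Constraint Tightening, Suboptimality, Comparison System

\section{Introduction}
An MPC controller that stops its optimizer early applies an inexact input.
Tightening the constraints keeps this input admissible, and a Computation
Governor (CG) keeps successive optimization problems close to each other by
limiting changes of the reference \cite{Leung}.

Van Leeuwen and Kolmanovsky \cite{vLK} combined the two devices for a class of
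optimizers containing the Alternating Direction Method of Multipliers (ADMM).
Their main result \cite[Theorem 1]{vLK} says that, after a long enough wait, a
reference step of a fixed small length $\epsilon$ meets their conditions for
changing the reference. Its proof rests on a descent theorem of Limon et al.\
\cite{Limon}, and on an invariance result and an input-to-state small-gain
argument of Yang et al.\ \cite{Yang}. It then builds a new terminal set from
the closed-loop trajectory. That construction uses three auxiliary
qualifications and compares optimal and suboptimal costs across different
tightenings and references. We know of no other proof.

The present proof starts from the observation that the new terminal set need
not depend on the trajectory. The trajectory enters the step conditions only
through one number $e_t$, and eliminating the free parameters leaves
\[
 \beta_\chi\epsilon+e_t\le r(v^+),
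\]
where $\beta_\chi$ is a Lipschitz constant and $r(v^+)$ is an explicit function
of the new reference. The qualifications and cost comparisons are therefore
unnecessary, and it remains to show that $e_t\to0$. This comes out of the same
induction as recursive feasibility, with no appeal to a stability theorem.

Several ingredients are known, and are proved here so that no work is left to a
citation. Lemma~\ref{lem:descent} and its counting argument are due to Limon et
al.\ \cite{Limon}. The two one-step estimates and the invariant box in
Lemma~\ref{lem:hold} are those of Yang et al.\ \cite{Yang}, as presented in
\cite{vLK}. Iterating a monotone comparison map is standard in small-gain
theory \cite{DRW,RW}. Waiting until a step becomes admissible is the usual route
to finite-time convergence of reference governors \cite{Survey}, and the closed
form for an ellipsoid inside linear constraints is familiar from explicit
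reference governors \cite{ERG}. The contributions are (i) the shorter proof,
(ii) the exact range of step lengths, and (iii) the removal of the hypothesis
$\alpha_1\sqrt d<1$ of \cite{vLK}.

Two points in the original statement need care. First, $\epsilon$ is introduced
there as a small constant, without a bound. Smallness is necessary
(Section~\ref{sec:example}), and Theorem~\ref{thm:main} supplies the sharp
bound. Second, one constant is printed with $\sqrt{\|B\|}$ where its derivation
gives $\|B\|$. The printed value is covered here when $\|B\|\le1$. For larger
$\|B\|$ it must be corrected, since the theorem can otherwise fail
(Appendix~\ref{app}).

Sections~\ref{sec:notation}--\ref{sec:cg} fix the notation, the MPC problem and
the governor. The whole proof is in Section~\ref{sec:main}, and the example
follows it.

\section{Notation}\label{sec:notation}
Vectors and matrices are stacked as $(a,b)$. The symbol $\|\cdot\|$ is the
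Euclidean norm or the induced matrix norm, and $\|a\|_E^2=a^TEa$. The extreme
eigenvalues of a symmetric matrix are $\lambda_{\min}$ and $\lambda_{\max}$.
Inequalities between vectors hold entrywise.

\section{MPC Tracking Problem}
The plant is $x_{t+1}=Ax_t+Bu_t$. A reference $v$ in a compact convex set
$\mathcal V$ selects an equilibrium $(x_v,u_v)=(G_xv,G_uv)$. Write
$\tilde x=x-x_v$ and $\tilde u=u-u_v$. The cost over a horizon $N\ge1$ is
\[
 J=F(\tilde x_N)+\sum_{k=0}^{N-1}l(\tilde x_k,\tilde u_k),\qquad
 l(\tilde x,\tilde u)=\|\tilde x\|_Q^2+\|\tilde u\|_R^2,\qquad
 F(\tilde x)=\|\tilde x\|_P^2 .
\]

\begin{assumption}\label{as:riccati}
$P,Q,R\succ0$ and $P=Q+A^TPA-A^TPBK$, where $S=R+B^TPB$ and $K=S^{-1}B^TPA$.
\end{assumption}

Completing the square, and then summing along a trajectory, gives
\begin{gather}
 l(\tilde x,\tilde u)+F(A\tilde x+B\tilde u)
   =F(\tilde x)+\|\tilde u+K\tilde x\|_S^2, \label{eq:square}\\
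 J=F(\tilde x_0)+\sum_{k=0}^{N-1}\|\tilde u_k+K\tilde x_k\|_S^2 .
   \label{eq:sum}
\end{gather}

\subsection{Tightened Constraints}
For $\Sigma\ge0$ let
\[
 \mathcal X^\Sigma=\{x\mid \acute b_x+\Sigma\vec1\le Cx\le\grave b_x-\Sigma\vec1\},
 \qquad
 \mathcal U^\Sigma=\{u\mid \acute b_u+\Sigma\vec1\le Du\le\grave b_u-\Sigma\vec1\},
\]
where $\vec1$ is the all-ones vector. The true constraints correspond to
$\Sigma=0$.

\begin{assumption}\label{as:margin}
For some $\uSig>0$, $(x_v,u_v)\in\mathcal X^{\uSig}\times\mathcal U^{\uSig}$
for all $v\in\mathcal V$.
\end{assumption}

Problem $\mathcal P^\Sigma(x,v)$ minimizes $J$ over plant trajectories with
$x_0=x$, $u_0,\dots,u_{N-1}\in\mathcal U^\Sigma$ and
$x_1,\dots,x_N\in\mathcal X^\Sigma$. Its first optimal input is
$u^{*\Sigma}(x,v)$. The square root of its optimal cost is $\psi^\Sigma(x,v)$,
taken to be $+\infty$ if the problem is infeasible.

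The set $\Psi(\Sigma)$ of feasible initial states is a projection of a
polyhedron, hence closed. It does not depend on $v$, and it shrinks as $\Sigma$
grows. An input sequence that is feasible with a positive margin remains
feasible when $x_0$ is slightly perturbed, so
\begin{equation}\label{eq:interior}
 \Psi(\Sigma)\subseteq\operatorname{int}\Psi(0)\qquad\text{for }\Sigma>0 .
\end{equation}
As in \cite[(18), (19)]{vLK}, $\beta_\chi$ and $\phi$ denote Lipschitz constants
such that, wherever the problems are feasible,
\begin{equation}\label{eq:lip}
 |\psi^0(x,v)-\psi^0(x',v')|\le\beta_\chi\|(x-x',v-v')\|,\qquad
 \|u^{*\Sigma}(x,v)-u^{*0}(x,v)\|\le\phi\Sigma .
\end{equation}

\subsection{Suboptimality}
Only the following property of the optimizer is used.

\begin{assumption}\label{as:solver}
If $x\in\Psi(\Sigma)$, the optimizer applied to $\mathcal P^\Sigma(x,v)$ returns
an input sequence that is feasible for $\mathcal P^0(x,v)$ and whose first
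element $\hat u$ satisfies $\|\hat u-u^{*\Sigma}(x,v)\|\le\Sigma$.
\end{assumption}

This is what the stopping test of \cite[Algorithm 1]{vLK} enforces for the
optimizers admitted there, ADMM among them; see \cite[(8), (10), Remark 1]{vLK}.

\section{Computation Governor}\label{sec:cg}
Let $v\in\mathcal V$ be a constant desired reference. At time $t$ the CG picks
$\kappa_t\in[0,1]$ and sets
\begin{equation}\label{eq:cg}
 \hat v_t=\hat v_{t-1}+\kappa_t(v-\hat v_{t-1}).
\end{equation}
If $\kappa_t=0$, the tightening evolves as
\begin{equation}\label{eq:sigma}
 \Sigma_t=\pi_1\Sigma_{t-1}+\pi_2\|x_t-x_{t-1}\|,
\end{equation}
with fixed $\pi_1,\pi_2\in(0,1)$. If $\kappa_t>0$, it is reset as described in
Section~\ref{sec:vary}. The input $u_t$ is the first input returned by the
optimizer for $\mathcal P^{\Sigma_t}(x_t,\hat v_t)$.

\section{Recursive Feasibility and Stability}\label{sec:main}
Let $d=1+N\lambda_{\min}(Q)/\lambda_{\max}(P)$, and let $\lambda$ be the least
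eigenvalue of $\operatorname{diag}(P,Q,R)$. Put
\[
 \alpha_1=1-\sqrt{1-\lambda_{\min}(Q)/\beta_\chi^2},\qquad
 \alpha_2=1-\pi_1-\pi_2\|B\|(1+\phi),\qquad
 \zeta_2=\pi_2\frac{\|A-I\|+\|B\|}{\sqrt\lambda},
\]
and fix any positive number
\begin{equation}\label{eq:zeta}
 \zeta_1\ge\beta_\chi\|B\|(1+\phi).
\end{equation}
Here $\alpha_1\in(0,1]$, because
$\lambda_{\min}(Q)\|\tilde x\|^2\le\psi^0(x,v)^2\le\beta_\chi^2\|\tilde x\|^2$
on $\Psi(0)$, which is a neighborhood of $x_v$. Also $\zeta_2>0$, because
Assumption~\ref{as:riccati} excludes $(A,B)=(I,0)$.

\begin{assumption}\label{as:gain}
$\zeta_1\zeta_2<\alpha_1\alpha_2$.
\end{assumption}

Assumptions~\ref{as:riccati}--\ref{as:gain} are in force throughout this
section. Assumptions~\ref{as:riccati}, \ref{as:margin} and \ref{as:gain} come
from Assumptions 3, 5 and 6 of \cite{vLK}, where $\alpha_2>0$ is understood.

\subsection{Constant Reference}
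A triple $(\cpsi,\cSig,p)$ of positive numbers is \emph{admissible} for
$w\in\mathcal V$ if
\begin{subequations}\label{eq:adm}
\begin{gather}
 F(x-x_w)\le p\ \Longrightarrow\
 x\in\mathcal X^{\cSig},\quad u_w-K(x-x_w)\in\mathcal U^{\cSig},
 \label{eq:adm-a}\\
 \cpsi\le\sqrt{dp}, \label{eq:adm-b}\\
 (\zeta_1/\alpha_1)\cSig\le\cpsi\le(\alpha_2/\zeta_2)\cSig . \label{eq:adm-c}
\end{gather}
\end{subequations}
The loop is \emph{certified} at time $t$ if $\hat v_t\in\mathcal V$ and some
triple admissible for $\hat v_t$ satisfies
\begin{equation}\label{eq:cert}
 x_t\in\{x\mid\psi^0(x,\hat v_t)\le\cpsi\}\subseteq\Psi(\cSig),\qquad
 0\le\Sigma_t\le\cSig .
\end{equation}
The standing conditions on the state and tightening in
\cite[(23), (25), (26), (30)]{vLK} imply that the loop is certified.

\begin{lemma}\label{lem:descent}
If $(\cpsi,\cSig,p)$ is admissible for $w$ and $\psi^0(x,w)\le\cpsi$, then
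$x^\circ=Ax+Bu^{*0}(x,w)$ satisfies
$\psi^0(x^\circ,w)\le(1-\alpha_1)\psi^0(x,w)$.
\end{lemma}

\begin{proof}
Translate $(x_w,u_w)$ to the origin and let $\Omega=\{F\le p\}$. By
\eqref{eq:square} and \eqref{eq:adm-a}, the feedback $u=-Kx$ leaves $\Omega$
invariant and respects the constraints there. Since $l(x,u)\ge(d-1)F(x)/N$, a
trajectory that avoids $\Omega$ costs more than $dp$. The optimal trajectory
therefore has some $x_k\in\Omega$. Using the feedback from step $k$ on is
feasible and makes the remaining terms of \eqref{eq:sum} zero. Hence the optimal
trajectory does so, and $x_N\in\Omega$.

Now drop the first input and append $-Kx_N$. The result is feasible from
$x^\circ$, and by \eqref{eq:square} and \eqref{eq:lip} the cost falls by
$l(x,u_0)\ge\lambda_{\min}(Q)\|x\|^2
\ge\lambda_{\min}(Q)\psi^0(x,w)^2/\beta_\chi^2$.
\end{proof}

\begin{lemma}\label{lem:hold}
Let the loop be certified at time $i'$ by $(\cpsi,\cSig,p)$, and let
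$\kappa_t=0$ for $t>i'$. Put
\[
 z_t=\bigl(\psi^0(x_t,\hat v_{i'}),\Sigma_t\bigr),\qquad
 \check z=(\cpsi,\cSig),\qquad
 \Phi=\begin{bmatrix}1-\alpha_1&\zeta_1\\ \zeta_2&1-\alpha_2\end{bmatrix}.
\]
Then $\mathcal P^{\Sigma_t}(x_t,\hat v_t)$ is feasible for all $t\ge i'$,
$z_t\le\Phi^{t-i'}\check z\le\check z$, and $\Phi^k\check z\to0$.
\end{lemma}

\begin{proof}
The entries of $\Phi$ are nonnegative, and \eqref{eq:adm-c} says that
$\Phi\check z\le\check z$. So $\Phi^k\check z$ decreases to a fixed point of
$\Phi$, which is $0$ because
$\det(I-\Phi)=\alpha_1\alpha_2-\zeta_1\zeta_2\ne0$. By induction it suffices to
show that $z_t\le\check z$ implies feasibility at time $t$ and
$z_{t+1}\le\Phi z_t$. Translate the equilibrium to the origin and omit the
reference from the notation.

By \eqref{eq:cert}, $x_t\in\Psi(\cSig)\subseteq\Psi(\Sigma_t)$, which is
feasibility. Let $u^*=u^{*0}(x_t)$ and $x^\circ=Ax_t+Bu^*$.
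Assumption~\ref{as:solver} and \eqref{eq:lip} give
\begin{equation}\label{eq:err}
 \|x_{t+1}-x^\circ\|\le\|B\|(1+\phi)\Sigma_t .
\end{equation}
Moreover $x^\circ-x_t=(A-I)x_t+Bu^*$, and both $\|x_t\|$ and $\|u^*\|$ are at
most $\psi^0(x_t)/\sqrt\lambda$. Inserting these bounds in \eqref{eq:sigma}
gives the second row of $z_{t+1}\le\Phi z_t$.

By Lemma~\ref{lem:descent}, \eqref{eq:lip} and \eqref{eq:err}, each point
$y\in\Psi(0)$ of the segment $[x^\circ,x_{t+1}]$ satisfies
\begin{equation}\label{eq:row}
 \psi^0(y)\le(1-\alpha_1)\psi^0(x_t)+\zeta_1\Sigma_t\le\cpsi ,
\end{equation}
and so is interior to $\Psi(0)$ by \eqref{eq:cert} and \eqref{eq:interior}. The
segment thus starts in the closed set $\Psi(0)$ and never meets its boundary.
Hence $x_{t+1}\in\Psi(0)$, and \eqref{eq:row} with $y=x_{t+1}$ is the first row.
\end{proof}

\subsection{Varying References}\label{sec:vary}
Let $e_t=\psi^0(x_t,\hat v_t)+\zeta_1\Sigma_t$. The \emph{step conditions} at
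time $i$ ask for a triple $(\cpsi,\cSig,p)$, admissible for $\hat v_i$, with
\begin{equation}\label{eq:step}
 \beta_\chi\|\hat v_i-\hat v_{i-1}\|+e_{i-1}\le\cpsi .
\end{equation}
The tightening is then reset to $\Sigma_i=\cSig$. These are the conditions (36)
of \cite{vLK}: \eqref{eq:step} and \eqref{eq:adm-b} form (36a),
\eqref{eq:adm-c} is (36b), and \eqref{eq:adm-a} is the requirement (23) on $p$.

\subsubsection{Choice of $\kappa_t$}
Let $h_j^T$ be the $j$th row of $(C,-DK)$ and put $c_j=\|h_j\|_{P^{-1}}$. Let
$m_j(w)$ be the distance from the $j$th entry of $(Cx_w,Du_w)$ to the nearer of
its two untightened bounds. Define
\[
 r(w)=\min_j\frac{m_j(w)}{c_j/\sqrt d+\zeta_2/\alpha_2},\qquad
 \ur=\frac{\uSig}{\max_jc_j+\zeta_2/\alpha_2}.
\]
Since $m_j(w)\ge\uSig$ and $d\ge1$, we have $r(w)\ge\ur>0$ on $\mathcal V$.

\begin{theorem}\label{thm:main}
Let the loop be certified at time $i'$ and let
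$0<\epsilon<\|v-\hat v_{i'}\|$. Put $\kappa=\epsilon/\|v-\hat v_{i'}\|$ and
$v^+=\hat v_{i'}+\kappa(v-\hat v_{i'})$. Suppose that
\begin{equation}\label{eq:sharp}
 \beta_\chi\epsilon<r(v^+),
\end{equation}
as is the case for all references when $\epsilon<\ur/\beta_\chi$. Then for every
sufficiently large $i>i'$, the choice $\kappa_t=0$ for $i'<t<i$ and
$\kappa_i=\kappa$ gives $\hat v_i=v^+\in\mathcal V$ and
$\|\hat v_i-\hat v_{i-1}\|=\epsilon$, and the step conditions hold at time $i$.

Conversely, if $\Sigma_{i'}>0$ and this choice meets the step conditions for
some $i>i'$, then \eqref{eq:sharp} holds.
\end{theorem}

\begin{proof}
Convexity gives $v^+\in\mathcal V$, and \eqref{eq:cg} gives $\hat v_i=v^+$ and
the step length. On the ellipsoid $F(\tilde x)\le p$, the form $h_j^T\tilde x$
has range $[-c_j\sqrt p,\,c_j\sqrt p]$. So \eqref{eq:adm-a} for $v^+$ reads
\[
 c_j\sqrt p+\cSig\le m_j(v^+)\qquad\text{for all }j .
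\]
For a given $\cpsi$, the least values allowed by \eqref{eq:adm-b} and
\eqref{eq:adm-c} are $p=\cpsi^2/d$ and $\cSig=(\zeta_2/\alpha_2)\cpsi$; the
latter meets the left side of \eqref{eq:adm-c} by Assumption~\ref{as:gain}.
Substituting them shows that $\cpsi>0$ belongs to an admissible triple exactly
when $\cpsi\le r(v^+)$. The step conditions are therefore equivalent to
\begin{equation}\label{eq:scalar}
 \beta_\chi\epsilon+e_{i-1}\le r(v^+).
\end{equation}
By Lemma~\ref{lem:hold}, $e_{i-1}\to0$ as $i\to\infty$, which proves the first
claim. If $\Sigma_{i'}>0$, then $e_{i-1}>0$ by \eqref{eq:sigma}, which proves
the converse.
\end{proof}

\begin{remark}[Relation to the original statement]
In \cite{vLK}, $\epsilon$ is a small constant satisfying an implication,
numbered (33) there, whose conclusion is that later states lie in $\Psi(\uSig)$.
The proof there limits $\epsilon$ through a qualification Q3, imposed to secure
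\eqref{eq:adm-a}, and takes
$\cpsi=\sqrt d\,(\beta_\chi\epsilon+\zeta_1\Sigma_{i-1})$. Whenever that
construction yields an admissible triple,
$\beta_\chi\epsilon<\cpsi\le r(v^+)$, so Theorem~\ref{thm:main} covers that
$\epsilon$. If instead (36) is read as bare inequalities, with $p$ not subject
to \eqref{eq:adm-a}, the proof above works for every $\epsilon$: take any
$\cpsi>\beta_\chi\epsilon$. Neither (33) nor $\alpha_1\sqrt d<1$ is needed in
either reading.
\end{remark}

\begin{remark}[Waiting time]
Lemma~\ref{lem:hold} gives $e_{i'+k}\le[\,1\ \ \zeta_1\,]\Phi^k\check z$.
Together with \eqref{eq:scalar}, this bounds the waiting time without solving
any MPC problem.
\end{remark}

\subsubsection{Modified Reference Convergence}
To repeat the step, the loop must be certified again, and the inclusion in
\eqref{eq:cert} is not among the step conditions. One fixed triple provides it
for all references.

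\begin{corollary}\label{cor}
Let the loop be certified at time $i'$ and let $0<\epsilon<\ur/\beta_\chi$. At
each $t>i'$ with $\hat v_{t-1}\ne v$ and $\beta_\chi\epsilon+e_{t-1}\le\ur$, let
the CG take a step of length $\min(\epsilon,\|v-\hat v_{t-1}\|)$ and set
$\Sigma_t=(\zeta_2/\alpha_2)\ur$. At all other times let $\kappa_t=0$. Then
every MPC problem is feasible, $u_t\in\mathcal U^0$ and
$x_{t+1}\in\mathcal X^0$ for $t\ge i'$, $\hat v_t$ reaches $v$ in finite time,
and $x_t\to x_v$.
\end{corollary}

\begin{proof}
The triple $(\cpsi,\cSig,p)=(\ur,(\zeta_2/\alpha_2)\ur,\ur^2)$ is admissible for
every $w\in\mathcal V$, since $c_j\sqrt p+\cSig\le\uSig\le m_j(w)$. If
$\psi^0(x,w)\le\ur$, then $F(x-x_w)\le p$ by \eqref{eq:sum}. By
\eqref{eq:square} and \eqref{eq:adm-a}, the feedback $u=u_w-K(x-x_w)$ is then
feasible for $\mathcal P^{\cSig}(x,w)$. This is the inclusion in
\eqref{eq:cert}.

Suppose the loop is certified at $t-1$. If the reference is held, it is
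certified at $t$ by Lemma~\ref{lem:hold}. If a step is taken, \eqref{eq:row} and
\eqref{eq:lip} give $\psi^0(x_t,\hat v_t)\le e_{t-1}+\beta_\chi\epsilon\le\ur$,
so the fixed triple certifies it. Feasibility follows, and
Assumption~\ref{as:solver} gives the constraints. Each wait is finite by
Lemma~\ref{lem:hold}, and $\lceil\|v-\hat v_{i'}\|/\epsilon\rceil$ steps reach
$v$. After that, Lemma~\ref{lem:hold} gives
$\|x_t-x_v\|_Q\le\psi^0(x_t,v)\to0$.
\end{proof}

\section{Numerical Example}\label{sec:example}
This example evaluates \eqref{eq:sharp} and shows that implication (33) of
\cite{vLK} cannot replace smallness of $\epsilon$. Take $A=0$,
$B=C=D=P=Q=R=N=1$, $\mathcal X^0=\mathcal U^0=[-1,1]$, $x_v=u_v=v$,
$\mathcal V=[-0.8,0.8]$ and $\uSig=0.1$. Then $K=0$ and $d=2$. For $\Sigma\le1$
the optimal input is the projection of $v$ onto $[-1+\Sigma,1-\Sigma]$, and
\[
 \psi^\Sigma(x,v)^2=(x-v)^2+2\max(0,|v|-1+\Sigma)^2 .
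\]
One may take $\beta_\chi=2$, $\phi=1$ and $\zeta_1=4$. With $\pi_1=1/2$ and
$\pi_2=1/200$, the other constants are $\alpha_1=1-\sqrt3/2$, $\alpha_2=0.49$
and $\zeta_2=0.01$. All the assumptions, here and in \cite{vLK}, hold, and
\[
 r(w)=\frac{1-|w|}{1/\sqrt2+1/49},\qquad \ur=0.098 .
\]
Let $x_{i'}=\hat v_{i'}=-0.8$, $\Sigma_{i'}=0.002$ and $v=0.8$. The triple of
Corollary~\ref{cor} certifies the loop. By Theorem~\ref{thm:main}, a step of
length $\epsilon$ eventually meets the step conditions if and only if
$\epsilon<0.4395\ldots$. On the other hand $\Psi(\uSig)=\mathbb R$, so (33)
holds for every $\epsilon$.

\section{Conclusion}
The reference step theorem of \cite{vLK} follows from two facts. Under a
constant reference, the cost and the tightening are dominated by a planar linear
system that decreases to zero. The step conditions are equivalent to the scalar
inequality \eqref{eq:scalar}. The resulting bound on the step is sharp for these
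conditions, although longer steps may still be safe for a particular plant.

\appendix
\section{The Constant $\zeta_1$}\label{app}
This appendix is not used in the proofs. Appendix A of \cite{vLK} prints
$\zeta_1=\sqrt{\|B\|}\,\beta_\chi(1+\phi)$, having bounded $\|Bu\|^2$ by
$\|B\|\|u\|^2$ in place of $\|B\|^2\|u\|^2$. This value satisfies
\eqref{eq:zeta} when $\|B\|\le1$, as in the numerical example of \cite{vLK}. The
following system shows that for large $\|B\|$, with the printed value and an
optimizer obeying Assumption~\ref{as:solver}, the conclusion of the theorem can
fail for every $\epsilon$.

Let $b$ be large, $N=1$, $C=I$, $D=1$, $\mathcal V=[-1,1]$, and
\begin{gather*}
 A=\operatorname{diag}(3,0),\quad B=(b,0),\quad
 Q=\operatorname{diag}(0.9,1),\quad R=b^2,\quad P=\operatorname{diag}(9,1),\\
 \mathcal X^0=[-b,b]\times[-b/2,b/2],\quad \mathcal U^0=[-1,1],\quad
 x_v=(v,0),\quad u_v=-2v/b .
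\end{gather*}
Then $K=[\,2.7/b\ \ 0\,]$ and $d=1.1$. With $s=bu$ and $x=(x^{(1)},x^{(2)})$,
\[
 J=0.9(x^{(1)}-v)^2+(x^{(2)})^2+(s+2v)^2+9(3x^{(1)}+s-v)^2 .
\]
The optimal $s$ is the projection of $-2v-2.7(x^{(1)}-v)$ onto an interval whose
endpoints are $3$-Lipschitz in $x$ and $b$-Lipschitz in $\Sigma$. So one may
take $\phi=1$ and some $\beta_\chi\ge3$ independent of $b$. Then
$\alpha_1\sqrt d<1$, and the printed constant is $\zeta_1=2\beta_\chi\sqrt b$.

For $\hat v_0=0$ take $\cSig=1/2$, $\sqrt p=(b-1)/2$ and $\cpsi=\sqrt{dp}$. The
numbers $c_j$ are $1/3$, $1$ and $0.9/b$, and the $m_j(0)$ are $b$, $b/2$ and
$1$, so \eqref{eq:adm-a} holds. Fix $\pi_1=1/2$. Choosing $b$ large and then
$\pi_2$ small gives \eqref{eq:adm-c} and Assumption~\ref{as:gain}. If
$\psi^0(x,0)\le\cpsi$, then $|Kx|\le0.9\,\cpsi/b<1/2$ and
$(A-BK)x\in\mathcal X^{\cSig}$, so $\psi^{\cSig}(x,0)=\psi^0(x,0)$. This gives
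the inclusion in \eqref{eq:cert}, and also the stronger one in \cite[(25)]{vLK}.

Start from $x_0=(0,\cpsi)$ and $\Sigma_0=1/2$. The optimal input is $0$, and
Assumption~\ref{as:solver} allows $u_0=1/2$, which gives $x_1=(b/2,0)$. Since
$x^{(1)}_{t+1}\ge3x^{(1)}_t-b$, the first coordinate stays at least $b/2$ for as
long as the loop is defined. While the reference is held, therefore,
\[
 e_0=\sqrt d\,(b-1)/2+\zeta_1/2>\sqrt d\,b/2,\qquad
 e_t\ge3b/2>\sqrt d\,b/2\quad(t\ge1).
\]
The constraint on the second coordinate forces $\cpsi\le\sqrt d\,b/2$ in every
admissible triple, for every reference. Hence \eqref{eq:step} never holds.

\end{document}
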